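# Sharp Rates for Learning Smooth Nonlinear Functionals on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functionals of arbitrary smoothness $s>0$ on $L_p(\mathbb S^{d-1})$, $1\le p\le\infty$. Errors are measured in mean square for a Gaussian input field of smoothness $r$, and $\alpha=r/(d-1)$. For all $s$ and $p$, the optimal error of recovery from $n$ prescribed inputs has order $(\log n)^{-s\alpha-(s/\min\{p,2\}-1)_+}$. For ReLU networks with $n$ parameters, and for learning from $n$ random samples, the order is $(\log n)^{-s\alpha-s}$ if $s\le1$ or $p=1$, and $(\log n)^{-s\alpha-(s+1)/2}$ if $s>1$ and $p\ge2$. In the remaining range we determine the exponent to within $1/2$. A main tool is a dimension-free Jackson inequality for functions that are smooth in the maximum norm. The upper bounds for networks and random samples persist for discrete and noisy input.

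## 1 Introduction

Neural networks are often trained on inputs that are themselves functions, such as a temperature field on the globe. The target is then a functional, and a basic question is how the attainable error depends on the size of the network and the amount of data.

We consider an encoder $E$, which maps a function to a vector, followed by a fully connected ReLU network
$$D(x)=A_H\big(A_{H-1}\cdots(A_1x+b_1)_+\cdots+b_{H-1}\big)_++b_H \tag{1}$$
with $\mathcal N$ parameters in total. Logarithmic rates for functionals go back to Mhaskar and Hahm (1997). Song et al. (2023a,b) obtained such rates for deep ReLU networks. On the sphere, Yang et al. (2024) approximated $s$-Hölder functionals on $L_p$, uniformly over a Sobolev ball of smoothness $r$, with error $O((\log\log\mathcal N/\log\mathcal N)^{sr/(d-1)})$. They also treated discrete and noisy inputs, and gave upper bounds only.

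Learning is usually assessed in mean square over random inputs. Consider a Gaussian measure with covariance eigenvalues of order $j^{-2\vartheta}$. Kovachki et al. (2024) showed that recovering $C^k$ functionals from $n$ values incurs an error of at least $c(\log n)^{-k(\vartheta+3)}$; we use the normalization of Brugiapaglia et al. (2026). Further bounds are due to Adcock et al. (2024, 2025) and, in finite dimension, to Bizeul and Klartag (2025). Liu (2026) found the exact orders for Lipschitz functionals on a Hilbert space: $(\log n)^{1/2-\vartheta}$ for prescribed inputs and $(\log n)^{-1/2-\vartheta}$ for random ones.

These works leave open how much higher smoothness helps, and what happens outside Hilbert space. The second question matters because functionals involving point values or maxima of a field are not even continuous on $L_2$. Our results concern three aspects.

- **Prescribed inputs.** Theorem 1 gives the exact order of the sampling widths studied by Kovachki et al. (2024), for every $s>0$ and $1\le p\le\infty$. There is a transition at $s=\min\{p,2\}$. In the Hilbert setting above, the order for $C^k$ with $k\ge2$ is $(\log n)^{1-k\vartheta}$.
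- **Networks and random samples.** Theorem 2 gives a common exact order for both problems, except when $1<p<2$ and $s>1$. The exponent is independent of $p$ for $s\le1$ and depends on $p$ for $s>1$. The lower bounds allow any encoder, unbounded weights and noiseless labels.
- **Discrete and noisy input.** Theorem 3 shows that polylogarithmically many noisy values of each input suffice.

Section 2 states the results, Section 3 proves them, and Section 4 concludes. Table 1 lists the notation.

## 2 Main results

Fix $d\ge3$, $r>0$, $s>0$ and $1\le p\le\infty$, and put
$$\alpha=\frac r{d-1},\qquad \bar p=\min\{p,2\},\qquad s=\ell+\theta\quad(\ell\in\mathbb Z_+,\ 0<\theta\le1).$$
We read $L_\infty$ as $C(\mathbb S^{d-1})$ and write $|\cdot|_p$ for the $\ell_p$ norm of a vector. Positive constants $c,C$ depend only on the fixed parameters and may change between occurrences.

### 2.1 Recovery from values at prescribed inputs

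Let $Y_{k,l}$ be real spherical harmonics of degree $k$, orthonormal for the normalized surface measure. The input is the Matérn field of smoothness $r$,
$$f=\sum_{k,l}a_kx_{k,l}Y_{k,l},\qquad a_k=(1+k(k+d-2))^{-(2r+d-1)/4},$$
where the $x_{k,l}$ are independent standard normal variables. Its law is $\mu$, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$.

**Definition 1.** The class $\mathcal F_p^s$ consists of the $\ell$ times Fréchet differentiable functionals $F:L_p(\mathbb S^{d-1})\to\mathbb R$ such that, for all $f$ and $h$,
$$\|F^{(j)}(f)\|\le1\quad(0\le j\le\ell),\qquad \|F^{(\ell)}(f)-F^{(\ell)}(h)\|\le\|f-h\|_p^\theta .$$
Derivatives carry the usual norm of multilinear forms.

The sphere enters through an expansion in the needlets of Narcowich et al. (2006).

**Lemma 1.** There are disjoint index sets $I_j$, $j\ge0$, of sizes $m_j\asymp2^{j(d-1)}$, with functions $\phi_i$ and linear functionals $y_i$, such that
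$$\Big\|\sum_{i\in I_j}c_i\phi_i\Big\|_p\le Cm_j^{-\alpha-1/p}|c|_p,\qquad |(y_i(h))_{i\in I_j}|_p\le Cm_j^{\alpha+1/p}\|h\|_p. \tag{2}$$
The field can be realized as $f=\sum_ig_i\phi_i$ with independent standard normal $g_i$. Moreover, $y_i(f)=\mathbb E[g_i\mid f]$ and $\operatorname{Var}y_i(f)\ge c$. For $i\in I_j$, the functional $y_i$ involves only harmonic coefficients of degree less than $2^j$.

The sampling width is
$$\mathcal S_n=\inf_{z_1,\dots,z_n\in L_p}\ \inf_{\Gamma:\mathbb R^n\to L_2(\mu)}\ \sup_{F\in\mathcal F_p^s}\|F-\Gamma(F(z_1),\dots,F(z_n))\|_\mu .$$

**Theorem 1.** For every $s>0$ and $1\le p\le\infty$, as $n\to\infty$,
$$\mathcal S_n\asymp(\log n)^{-s\alpha-(s/\bar p-1)_+}.$$
The order is attained by a linear map $\Gamma$.

**Remark 1.** The proofs of Theorem 1 and of Theorem 2 below use only Lemma 1. They apply to any Gaussian series in a separable Banach space that satisfies the lemma for some $p$, with geometrically growing $m_j$. The statement about degrees is then dropped, and finitely many $y_i$ serve as the encoder. For integer $s$ the functionals in our lower bounds are $C^s$, so the results also hold for the unit ball of $C^s$.

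**Example 1 (Hilbert spaces).** For covariance eigenvalues of order $j^{-2\vartheta}$, $\vartheta>1/2$, take dyadic blocks of the Karhunen–Loève expansion. Then $p=2$, $\alpha=\vartheta-1/2$, and $\mathcal S_n\asymp(\log n)^{\min\{s/2,1\}-s\vartheta}$.

**Example 2 (Wiener space).** For Brownian motion in $C[0,1]$, the Schauder expansion gives $p=\infty$ and $\alpha=1/2$. Hence $\mathcal S_n\asymp(\log n)^{-\max\{s/2,\,s-1\}}$.

### 2.2 Approximation by networks and learning from random samples

Define
$$\mathcal A_{\mathcal N}=\inf_E\sup_{F\in\mathcal F_p^s}\inf_D\|F-D\circ E\|_\mu,\qquad \mathcal R_n=\inf_{\widehat F}\sup_{F\in\mathcal F_p^s}\big(\mathbb E\|\widehat F-F\|_\mu^2\big)^{1/2}.$$
Here $E$ is any measurable map into a Euclidean space, and $D$ is a network (1) with at most $\mathcal N$ parameters. The estimator $\widehat F$ uses $n$ independent pairs $(f_i,F(f_i)+\sigma\zeta_i)$, where $f_i\sim\mu$, the $\zeta_i$ are independent standard normal variables, and $\sigma\ge0$ is fixed.

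**Theorem 2.** Let
$$\kappa=\begin{cases}s\alpha+s,& s\le1\text{ or }p=1,\\ s\alpha+\dfrac{s+1}2,& s>1\text{ and }2\le p\le\infty.\end{cases}$$
Then, for large $\mathcal N$ and $n$,
$$\mathcal A_{\mathcal N}\asymp(\log\mathcal N)^{-\kappa},\qquad \mathcal R_n\asymp(\log n)^{-\kappa}.$$
If $s>1$ and $1<p<2$, the upper bounds hold with exponent $s\alpha+\max\{s/p,(s+1)/2\}$, and the lower bounds with exponent $s\alpha+\min\{s,s/p+1/2\}$.

All upper bounds are attained with the harmonic encoder $E_L(f)=(\langle f,Y_{k,l}\rangle)_{k\le L,\,l}$ for a polylogarithmic $L$.

For instance, when $p\ge2$ and $s\ge2$, random inputs improve on the best prescribed inputs by a factor of order $(\log n)^{3/2}$.

The upper bounds rest on a finite-dimensional result. For $\nu\in\mathbb Z_+^m$ put $\|\nu\|=\sum_i\nu_i^{1/4}$, and let $\mathcal P_k$ be the span of the monomials $x^\nu$ with $\|\nu\|\le k$. Let $e_k(G)$ be the distance from $G$ to $\mathcal P_k$ in $L_2$ of the standard Gaussian measure. Write $[G]_{s,t}$ for the $\theta$-Hölder constant of $G^{(\ell)}$ on $(\mathbb R^m,|\cdot|_t)$.

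**Proposition 1.** Let $G:\mathbb R^m\to\mathbb R$ have bounded derivatives of orders $0,\dots,\ell$, and let $k\ge2\ell+2$. With $C$ depending only on $s$,
$$e_k(G)\le Ck^{-\min\{s,(s+1)/2\}}[G]_{s,\infty}, \tag{3}$$
$$e_k(G)\le C(m/k)^{s/2}[G]_{s,1}, \tag{4}$$
$$\log\dim\mathcal P_k\le C\min\{m,k\}\log(2+m/k+k/m). \tag{5}$$

For $s=1$, truncation by total degree gives only $k^{-1/2}$ in (3). The gain comes from the $\ell_1$ norm of the gradient, which also underlies the work of Keller et al. (2012) and Austin (2016) on influences.

### 2.3 Encoders with discrete and noisy input

We use the following cubature result (Brown and Dai, 2005; Yang et al., 2024, Lemma 2). For each integer $t\ge1$ there are $M\asymp t^{d-1}$ nodes $\xi_i$ and weights $w_i\asymp1/M$ such that, for spherical polynomials $P$ of degree at most $t$,
$$\sum_iw_iP(\xi_i)=\int P,\qquad \sum_iw_i|P(\xi_i)|\asymp\|P\|_1. \tag{6}$$
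Following Yang et al. (2024), define
$$\widetilde E_{L,M}=\Big(\sum_{i=1}^Mw_i(f(\xi_i)+\epsilon_i)Y_{k,l}(\xi_i)\Big)_{k\le L,\,l}.$$
The $\epsilon_i\in[-1,1]$ are centered, and independent of each other and of $f$. Their laws may be unknown, and $\epsilon_i=0$ is allowed. Each input receives an independent copy of the noise vector.

**Theorem 3.** The upper bounds of Theorem 2 remain valid when all training and test inputs are seen only through $\widetilde E_{L,M}$, with suitable $L,M\le(\log\mathcal N)^C$, respectively $L,M\le(\log n)^C$. The squared error is then also averaged over the input noise.

## 3 Proof of main results

We first collect common tools, and then prove the theorems in order.

### 3.1 The needlet expansion and common tools

*Proof of Lemma 1.* Choose a smooth $b$ supported in $[1/2,2]$ with $b(t)^2+b(2t)^2=1$ on $[1/2,1]$. Put $b_0(k)=\mathbf 1_{k=0}$ and $b_j(k)=b(k/2^{j-1})$ for $j\ge1$, so that $\sum_jb_j(k)^2=1$. Define
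$$Z_k(x,\xi)=\sum_lY_{k,l}(x)Y_{k,l}(\xi),\qquad K_j^\pm=\sum_ka_k^{\pm1}b_j(k)Z_k .$$

For smooth $h$ supported in $[1/2,2]$, the $L_1$ norm of $\sum_kh(k/t)Z_k(x,\cdot)$ is bounded, uniformly in $x$ and $t\ge1$, in terms of finitely many derivatives of $h$ (Narcowich et al., 2006). With $t=2^{j-1}$, the multiplier of $K_j^\pm$ equals $t^{\mp(r+(d-1)/2)}h(k/t)$, where
$$h(u)=b(u)\big(t^{-2}+u^2+(d-2)u/t\big)^{\mp(2r+d-1)/4}.$$
The derivatives of this $h$ are bounded uniformly in $t$.

Let $(\xi_i,w_i)_{i\in I_j}$ satisfy (6) with degree $2^{j+1}$. Then $\|K_j^\pm(x,\cdot)\|_1\le Cm_j^{\mp(\alpha+1/2)}$. Set
$$\phi_i=\sqrt{w_i}\,K_j^+(\cdot,\xi_i),\qquad y_i(h)=\sqrt{w_i}\,\langle K_j^-(\xi_i,\cdot),h\rangle .$$
The kernel bound and (6) give (2) for $p=1,\infty$, and interpolation gives the other cases.

By exactness of the cubature, the matrix $u_{i,(k,l)}=\sqrt{w_i}\,b_j(k)Y_{k,l}(\xi_i)$ has orthonormal columns. Hence $x=u^Tg$ has independent standard normal entries, $\sum_ig_i\phi_i=\sum a_kx_{k,l}Y_{k,l}$, and $(y_i(f))_i=uu^Tg=\mathbb E[g\mid f]$. Finally, $\operatorname{Var}y_i(f)=w_i\sum_kb_j(k)^2Z_k(\xi_i,\xi_i)\asymp1$. ∎

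Fix a large $J$ and put $m=m_J$. We prove the upper bounds with at most $e^{Cm}$ samples or parameters, and the lower bounds for any number up to $e^{cm}$. Since $m_{J+1}\asymp m_J$, the theorems follow by taking $m\asymp\log n$ or $m\asymp\log\mathcal N$.

**Truncation.** By (2),
$$\Big\|\sum_{i\in I_j}c_i\phi_i\Big\|_p\le Cm_j^{-\alpha}|c|_\infty. \tag{7}$$
Thus level $j$ of $f$ has root mean square norm at most $Cm_j^{-\alpha}\sqrt{j+1}$. Let $f^\circ$ be the sum of the levels $j\le J'$, where $J'$ is a sufficiently large constant multiple of $J$. Since $|F(f)-F(h)|\le\|f-h\|_p^{\min\{s,1\}}$, replacing $F(f)$ by $F(f^\circ)$ costs at most $m^{-s(\alpha+1)}$ in $L_2$. This is within every claimed rate.

**One level.** For lower bounds we use $y=(y_i)_{i\in I_J}$. By (2) and Hölder's inequality,
$$|y(h)|_t\le Cm^{\alpha+1/t}\|h\|_p\qquad(1\le t\le p). \tag{8}$$
Let $\tanh$ act coordinatewise. For every $v\in\mathbb R^m$ we have $\mathbb E|\tanh y(f)-v|_2^2\ge\sum_i\operatorname{Var}\tanh y_i(f)\ge cm$. The covariance of $y(f)$ is at most the identity, so Gaussian concentration gives $c_0\in(0,1)$ with
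$$\sup_v\ \mathbb P\{|\tanh y(f)-v|_2\le c_0\sqrt m\}\le e^{-cm}. \tag{9}$$

**A mollifier.** In any dimension $m$, let $u$ have density $\varrho\propto\prod_i(1-u_i^2)_+^{2\ell+2}$, and put $M_\delta U(x)=\mathbb EU(x+\delta u)$. For $\mathbf i\in\{1,\dots,m\}^j$ with $j\le\ell+1$, set $\omega_{\mathbf i}=(-1)^j\partial_{\mathbf i}\varrho/\varrho$. Then
$$\partial_{\mathbf i}M_\delta U(x)=\delta^{-j}\,\mathbb E[U(x+\delta u)\omega_{\mathbf i}(u)].$$
The $\omega_{\mathbf i}$ are uniformly bounded in $L_2(\varrho)$ and orthogonal to polynomials of degree less than $j$. Two of them are orthogonal unless their tuples have the same set of entries. Therefore, for any Hilbert-valued $\Psi$,
$$\sum_{\mathbf i}\big\|\mathbb E[\Psi(u)\omega_{\mathbf i}(u)]\big\|^2\le C\,\mathbb E\|\Psi(u)\|^2, \tag{10}$$
with $C$ independent of the dimension.

### 3.2 Proof for prescribed inputs

We split the field into independent pieces and discretize one piece at a time, as in Lindeberg's method. On each piece we use a form of hyperinterpolation (Sloan, 1995).

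**Lemma 2.** Let $X$ be a Gaussian element of a $b$-dimensional subspace of $L_p$, $b\ge1$. Let $q(X)$ be a measurable function with at most $K$ values in that subspace. There are a probability measure $\pi$ with at most $K(b+1)^{2\ell+1}$ atoms and a linear contraction $T:L_2(\pi)\to L_2(\operatorname{law}X)$ such that
$$\|F-TF\|_{L_2(\operatorname{law}X)}\le2\big(\mathbb E\|X-q(X)\|_p^{2s}\big)^{1/2}\qquad(F\in\mathcal F_p^s).$$

*Proof.* Condition on a cell $\{q(X)=z\}$. By the Richter–Tchakaloff theorem, the means of any $N$ integrable functions, one of them the constant $1$, are reproduced by a probability measure on at most $N$ points of the cell (Bayer and Teichmann, 2006). Apply this to the monomials of degree at most $2\ell$ and to $\|x-z\|_p^{2s}$.

Polynomials of degree at most $\ell$ then have equal $L_2$ norms for the two measures. So the discrete orthogonal projection $T$ onto them is a contraction between the two spaces. It reproduces the Taylor polynomial of $F$ at $z$. The Taylor remainder is at most $\|x-z\|_p^s$, a function whose $L_2$ norms for the two measures also agree. This proves the bound on one cell. Now combine the cells with their probabilities. ∎

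Suppose $f^\circ=X_1+\dots+X_R$ with independent pieces, and let $\pi_a,T_a$ come from Lemma 2 with error bounds $\varepsilon_a$. Apply
$$1-T_1\cdots T_R=\sum_aT_1\cdots T_{a-1}(1-T_a)$$
to $F(x_1+\dots+x_R)$, with $T_a$ acting on $x_a$. The $T_a$ are contractions and $\mathcal F_p^s$ is translation invariant, so the total error is at most $\sum_a\varepsilon_a$. The approximant uses only values of $F$ at sums of atoms. Taking its conditional expectation given $f$ yields a linear recovery method, and
$$\mathcal S_n\le\sum_a\varepsilon_a+m^{-s(\alpha+1)}\qquad\text{for }n\ge\prod_a|\operatorname{supp}\pi_a|. \tag{11}$$

*Upper bound for $s\le\bar p$.* Use the single piece $f^\circ$. For $i\in I_j$, round $g_i$ to $\delta_j\mathbb Z$, where $\delta_j=(m_j/m)^{2\alpha}$ for $j\le J$ and $\delta_j=(m_j/m)^{\alpha/2}$ for $j>J$. By (7), this changes $f^\circ$ by at most $Cm^{-\alpha}$. The probabilities $P(v)$ of the possible rounded vectors satisfy
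$$\sum_v\sqrt{P(v)}\le\prod_{j\le J}(C/\delta_j)^{m_j}\prod_{j>J}\exp\big(Cm_je^{-c\delta_j^2}\big)\le e^{C_1m}.$$
The vectors with $P(v)<e^{-2(C_1+1)m}$ therefore have total probability at most $e^{-m}$. The others, together with $0$, give a codebook of size at most $e^{Cm}$. Its nearest-point map $q$ satisfies $\mathbb E\|f^\circ-q(f^\circ)\|_p^{2s}\le Cm^{-2s\alpha}$. Since $b\le m^C$, (11) gives error $Cm^{-s\alpha}$ with $e^{Cm}$ values.

*Upper bound for $s>\bar p$.* Choose powers of two $k_j$ with $m_j\le k_j<2m_j$ for $j\le J$, and $k_j\asymp\max\{1,m(m/m_j)^{\alpha/2}\}$ for $j>J$. Put $b_j=\lceil m_j/k_j\rceil$. After padding with zeros, index level $j$ as $\phi_{a,e}$, with $a\le k_j$ and $e\le b_j$. With $H$ a Hadamard matrix of order $k_j$, define
$$X_{j,a}=\sum_eg_{a,e}\phi_{a,e}\quad(p\le2),\qquad X_{j,a}=k_j^{-1/2}\sum_{a',e}H_{a',a}\,g_{a,e}\phi_{a',e}\quad(p>2).$$
These pieces are independent, have dimension at most $b_j$, and their sum has the law of level $j$. By (2) and (7),
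$$\|X_{j,a}\|_p\le Cm_j^{-\alpha}k_j^{-1/\bar p}\max_e|g_{a,e}| .$$

For $j\le J$, each piece depends on one normal variable. Round it to $K_j^{-1}\mathbb Z\cap[-K_j,K_j]$, where $K_j=\lceil(m/m_j)^{\alpha+1}\rceil$. Each of these $O(m)$ pieces then has error at most $Cm^{-s(\alpha+1/\bar p)}$.

For $j>J$, take $q=0$. The errors add up to at most
$$C\sum_{j>J}k_j^{1-s/\bar p}m_j^{-s\alpha}(\log 2b_j)^{s/2}\le Cm^{1-s(\alpha+1/\bar p)}\sum_{j>J}(m/m_j)^{s\alpha/2}(j-J)^{s/2},$$
and the last sum is bounded. The logarithm of the number of values used is at most
$$C\sum_{j\le J}m_j(1+J-j)+C\sum_{J<j\le J'}k_j(j-J)\le Cm .$$
Thus (11) gives the required error $Cm^{1-s(\alpha+1/\bar p)}$.

*Lower bound.* We construct a smooth functional that vanishes at given inputs $z_1,\dots,z_n$. The construction combines regularization by convex envelopes (Lasry and Lions, 1986; Cepedello Boiso, 1998) with smoothing by convolution, as used by Hinrichs et al. (2014).

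Put $\delta=c_0/4$ and $\mathcal Z=\bigcup_a\big(y(z_a)+[-\delta,\delta]^m\big)$. Define
$$\Phi(x)=\sum_i\log\cosh x_i,\qquad B(x,z)=\Phi(x)-\Phi(z)-\langle\tanh z,x-z\rangle,$$
and $V(x)=\min\{m,\inf_{z\in\mathcal Z}B(x,z)\}$. Let $\Psi$ be the convex envelope of $V+\Phi$, and set
$$G_0=\Psi-\Phi,\qquad G=M_\delta G_0 .$$
Since $\Phi\le\Psi\le V+\Phi$, we have $0\le G\le m$ and $G(y(z_a))=0$ for every $a$.

*Size of $G$.* By (9), if $n\le e^{cm}$ with $c$ small, then with probability at least $1/2$ the point $x=y(f)$ satisfies $|\tanh x-\tanh y(z_a)|_2\ge c_0\sqrt m$ for all $a$. Fix such an $x$, and let $|x'-x|_\infty\le\delta$.

The function $\Phi$ is convex with $1$-Lipschitz gradient, so $B(w,z)\ge\frac12|\tanh w-\tanh z|_2^2$. Hence, for all $w$ and all $z\in\mathcal Z$,
$$B(w,z)+B(w,x')\ge\tfrac14|\tanh z-\tanh x'|_2^2\ge c_0^2m/16 .$$
It follows that $V+\Phi$ lies at least $c_0^2m/16$ above the tangent plane of $\Phi$ at $x'$. The same is then true of $\Psi$. Thus $G_0(x')\ge c_0^2m/16$, and $\|G\circ y\|_\mu\ge cm$.

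*Smoothness of $G$.* The function $V+\Phi$ is an infimum of functions $U$ that are $3$-Lipschitz for $|\cdot|_1$ and satisfy
$$U(x+h)+U(x-h)-2U(x)\le4\sum_i\min\{|h_i|,h_i^2\}.$$
Both properties pass to infima and to averages of translates, and hence to $\Psi$. A convex function with this bound is differentiable, and its first-order Taylor remainder lies between $0$ and its second difference. So the first-order remainders $R(x,h)$ of $G_0$ and of $G$ satisfy
$$|R(x,h)|\le4|h|_t^t\le4m^{(1-t/\bar p)_+}|h|_{\bar p}^t\qquad(1\le t\le2).$$
For either function we have the identity
$$\langle\nabla G(x+h)-\nabla G(x),v\rangle=R(x,h+v)-R(x,h)-R(x+h,v).$$
Taking $v$ of the same norm as $h$ gives $[G]_{s,\bar p}\le Cm^{(1-s/\bar p)_+}$ for $1<s\le2$. With $t=2$, it also shows that $\nabla G_0$ is $C$-Lipschitz in the Euclidean norm.

Apply (10) to the bounded second directional derivatives of $G_0$. This bounds $G^{(j)}$ by $C$ for $2\le j\le\ell+1$, in the Euclidean norm and therefore for $|\cdot|_{\bar p}$. Together with $G\le m$ and $|\nabla G|_\infty\le4$, we obtain, for the norm $|\cdot|_{\bar p}$,
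$$\|G^{(j)}\|\le Cm^{(1-j/\bar p)_+}\quad(0\le j\le\ell+1),\qquad [G]_{s,\bar p}\le Cm^{(1-s/\bar p)_+}.$$
For $s\le1$ and $s>2$, the last bound follows by interpolating between $j=\ell$ and $j=\ell+1$.

By (8), the corresponding bound of order $t$ for $G\circ y$ is $Cm^{t\alpha+\max\{1,t/\bar p\}}$, which increases with $t$. Hence
$$F=c\,m^{-s\alpha-\max\{1,s/\bar p\}}\,G\circ y$$
belongs to $\mathcal F_p^s$. Since $F$ and $-F$ give the same data, $\mathcal S_n\ge cm^{-s\alpha-(s/\bar p-1)_+}$. This proves Theorem 1. ∎

### 3.3 Proof of the Jackson inequality

Here $m$ is arbitrary. Let $\widehat U_\nu$ denote coefficients in the orthonormal Hermite basis, and let $|\nu|=\sum_i\nu_i\ge\|\nu\|$. The index set of $\mathcal P_k$ is downward closed, so $e_k(U)^2=\sum_{\|\nu\|>k}\widehat U_\nu^2$.

*Step 1: an energy inequality.* We use a Gaussian rotation argument as in Ledoux (1994). Let $U$ be bounded and Lipschitz on $\mathbb R$. Let $X,X'$ be independent standard normal variables, and put $X_\tau=X\cos\tau+X'\sin\tau$ with $\tau=\arccos e^{-t}$. Since $|a-b|^2\le2\big|a|a|-b|b|\big|$,
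$$\sum_\nu(1-e^{-t\nu})\widehat U_\nu^2=\tfrac12\mathbb E|U(X)-U(X_\tau)|^2\le\mathbb E\big|(U|U|)(X)-(U|U|)(X_\tau)\big|\le2\tau\,\mathbb E|UU'| .$$
The last step integrates along the rotation, where position and velocity are independent standard normal variables.

Now $\tau\le C\min\{1,\sqrt t\}$ and $\nu^{1/4}=c\int_0^\infty(1-e^{-t\nu})t^{-5/4}\,dt$. Integrate in $t$, apply the result in each coordinate of $\mathbb R^m$, and add. This gives
$$\sum_\nu\|\nu\|\,\widehat U_\nu^2\le C\,\mathbb E\big[|U|\,|\nabla U|_1\big]\le C\|U\|_2\,[U]_{1,\infty}. \tag{12}$$

*Step 2: the case $s=1$.* Let $[G]_{1,\infty}\le1$ and $\beta=\sup_{k>0}k\,e_k(G)$. This supremum is finite because $\|\nu\|^2\le m|\nu|$ and $\sum|\nu|\widehat G_\nu^2=\mathbb E|\nabla G|_2^2$.

Let $T_t$ be the Hermite multiplier $e^{-t\|\nu\|}$. For a positive $1/4$-stable variable $\tau$ of suitable scale, $\mathbb Ee^{-\tau\nu}=e^{-t\nu^{1/4}}$. With independent copies $\tau_i$, Mehler's formula gives
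$$T_tG(x)=\mathbb E\,G\Big(\big(e^{-\tau_i}x_i+\sqrt{1-e^{-2\tau_i}}\,X_i'\big)_{i\le m}\Big).$$
So $T_t$ does not increase $[\cdot]_{1,\infty}$. The function $U=(1-T_{1/k})^2G$ therefore has $[U]_{1,\infty}\le4$, and
$$\|U\|_2^2\le\sum_\nu\min\{1,\|\nu\|/k\}^4\,\widehat G_\nu^2=\frac4{k^4}\int_0^kt^3e_t(G)^2\,dt\le\frac{2\beta^2}{k^2}.$$
By (12), $(1-e^{-1})^4k\,e_k(G)^2\le C\beta/k$. Multiplying by $k$ and taking the supremum gives $\beta^2\le C\beta$. This proves (3) for $s=1$ and all $k>0$. Inequality (4) follows from $k\,e_k(G)^2\le\mathbb E|\nabla G|_2^2\le m[G]_{1,1}^2$.

*Step 3: the case $s<1$.* Suppose $G$ has Hölder constant $1$ for a norm $|\cdot|$. Then $\inf_z\{G(z)+\delta^{s-1}|x-z|\}$ is $\delta^{s-1}$-Lipschitz and lies within $\delta^s$ of $G$. Apply Step 2 with $\delta=1/k$ for (3), and with $\delta=\sqrt{m/k}$ for (4).

*Step 4: the case $s>1$.* Each differentiation lowers $\|\nu\|$ by at most one. Summing over ordered $\ell$-tuples $\mathbf i$ therefore gives
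$$\sum_{\mathbf i}e_k(\partial_{\mathbf i}U)^2\ge\sum_{\|\nu\|>k+\ell}|\nu|(|\nu|-1)\cdots(|\nu|-\ell+1)\,\widehat U_\nu^2\ge k^\ell e_{k+\ell}(U)^2. \tag{13}$$
Applying Steps 2 and 3 to the $m^\ell$ functions $\partial_{\mathbf i}G$ now proves (4).

For (3), assume $[G]_{s,\infty}\le1$ and put
$$R_h(x)=G(x+h)-\sum_{j<\ell}\frac1{j!}G^{(j)}(x)[h,\dots,h].$$
The derivative of $R_h$ is the Taylor remainder of $G'$ after order $\ell-1$. Hence $[R_h]_{1,\infty}\le|h|_\infty^{s-1}$, and Step 2 gives
$$e_k(R_h)\le C|h|_\infty^{s-1}/k. \tag{14}$$
Since $\omega_{\mathbf i}$ annihilates polynomials of degree less than $\ell$, we have $\partial_{\mathbf i}M_\delta G=\delta^{-\ell}\,\mathbb E[R_{\delta u}\,\omega_{\mathbf i}(u)]$. Apply (10) to the component of $R_{\delta u}$ orthogonal to $\mathcal P_k$. With (13) and (14), this yields
$$e_{k+\ell}(M_\delta G)\le C(k\delta^2)^{-\ell/2}\,\delta^{s-1}/k .$$
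Choose $c_1,\dots,c_\ell$ with $\sum_ac_aa^j=\mathbf 1_{j=0}$ for $0\le j<\ell$. Then
$$G=\sum_{a=1}^\ell c_a\big(M_{a\delta}G-\mathbb ER_{a\delta u}\big).$$
Taking $\delta=k^{-1/2}$ gives $e_{k+\ell}(G)\le Ck^{-(s+1)/2}$, which proves (3).

*Step 5: counting.* For every $t>0$, $\dim\mathcal P_k\le e^{tk}\big(\sum_{\nu\ge0}e^{-t\nu^{1/4}}\big)^m$. The sum is at most $1+Ce^{-t}$ for $t\ge1$, and at most $Ct^{-4}$ for $t\le1$. Take $t=1+\log(m/k)$ if $k\le m$, and $t=m/k$ otherwise. This proves (5). ∎

### 3.4 Proof for networks and random samples

*Upper bounds.* Regard $F(f^\circ)$ as a function $G$ of the variables of level $j$, with the others fixed. By (7) and (2),
$$[G]_{s,\infty}\le Cm_j^{-s\alpha},\qquad [G]_{s,1}\le Cm_j^{-s(\alpha+1/p)}.$$
By Proposition 1, projection onto $\mathcal P_k$ in these variables has error at most $Cm_j^{-a}k^{-b}$, where we may take
$$(a,b)=\big(s\alpha,\ \min\{s,\tfrac{s+1}2\}\big)\qquad\text{or, if }p\le2,\qquad(a,b)=\big(s(\alpha+\tfrac1p-\tfrac12),\ \tfrac s2\big).$$
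Each upper exponent in Theorem 2 equals $a+b$ for one of these choices. Write $\kappa=a+b$, and at level $j$ use
$$k_j=2\ell+2+m(m/m_j)^{2a/b}\quad(j\le J),\qquad k_j=2\ell+2+m(m/m_j)^{a/(2b)}\quad(J<j\le J').$$
The errors are at most $Cm^{-\kappa}2^{-c|j-J|}$, and the projections commute. Their product gives a polynomial $Q$ in $g^\circ=(g_i)_{i\in I_j,\,j\le J'}$ with
$$\|Q\|_2\le1,\qquad \|F(f)-Q(g^\circ)\|_2\le Cm^{-\kappa}.$$
Its exponents lie in a downward closed set $\Lambda$ independent of $F$. Its degree and number of variables are at most $m^C$. By (5),
$$\log|\Lambda|\le C\sum_{j\le J}m_j(1+J-j)+C\sum_{J<j\le J'}k_j(j-J)\le Cm .$$

Let $y^\circ=\mathbb E[g^\circ\mid f]$, which is a linear function of $E_L(f)$ for $L=2^{J'}$. The vector $g'=g^\circ-y^\circ$ is independent of $f$. So the polynomial $P(x)=\mathbb EQ(x+g')$ has exponents in $\Lambda$, and
$$\|F(f)-P(y^\circ)\|_2\le Cm^{-\kappa}. \tag{15}$$

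To build a network, expand the Hermite polynomials in $Q$. This shows that the absolute values of the monomial coefficients of $P$ sum to at most $\exp(m^C)$. A ReLU network of size $O(\log(1/\delta))$ multiplies two numbers in $[-1,1]$ with error $\delta$ (Yarotsky, 2017, Proposition 3). Hence $|\Lambda|$ parallel networks of size $m^C$ compute $P$ on $\{|x|_\infty\le m\}$ with error $m^{-\kappa}$. Clip the output to $[-1,1]$. Since $\mathbb P\{|y^\circ|_\infty>m\}\le e^{-m}$, this gives a network (1) with at most $e^{Cm}$ parameters and error $Cm^{-\kappa}$.

For learning we use Theorem 11.3 of Györfi et al. (2002). It applies when the regression function is bounded by $1$ and the conditional variance is bounded. It states that clipped least squares on a space of dimension $K$ has squared risk at most $CK(1+\log n)/n$ plus eight times the squared approximation error.

Apply it with covariate $y^\circ$ and the monomials indexed by $\Lambda$. By (15), the regression function $\mathbb E[F(f)\mid y^\circ]$ is within $Cm^{-\kappa}$ of both $F(f)$ and $P(y^\circ)$. The error is therefore at most $Cm^{-\kappa}$ for $n\ge e^{Cm}$.

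*Lower bounds.* We use Gaussian random functionals, modified to lie in the class, as Liu (2026) does in the Lipschitz case. Functions on $\mathbb R^m$ are identified with their compositions with $y$.

**Lemma 3.** Let $W$ be a centered Gaussian field on $\mathbb R^m$ with $\mathbb E\|W\|_\mu^2=1$, whose covariance operator on $L_2(\mu)$ has norm at most $e^{-cm}$. Let $U$ be a random function with $\mathbb E\|U-W\|_\mu^2\le1/100$. Assume that, for a fixed measurable $\Theta$ and an independent $x=y(f)$,
$$\mathbb P\{U(x)\ne\Theta(x,W(x))\}\le e^{-cm}.$$
If $\varepsilon U\circ y\in\mathcal F_p^s$ almost surely, with $\varepsilon\ge m^{-C}$, then $\mathcal A_{\mathcal N},\mathcal R_n\ge\varepsilon/8$ for $\mathcal N,n\le e^{c'm}$ and large $m$.

*Proof.* Let $W'$ be a Gaussian element of $L_2(\mu)$ with any mean, whose covariance has trace at least $3/4$ and norm at most $e^{-cm}$. Gaussian concentration gives $\mathbb E\|W'\|_\mu\ge3/4$ and
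$$\mathbb P\{\|W'\|_\mu\le1/2\}\le\exp(-e^{cm}/32). \tag{16}$$
Also $\mathbb P\{\|U-W\|_\mu>1/4\}\le0.16$. Hence any set that almost surely contains a point within $1/4$ of $U$ has at least $\frac12\exp(e^{cm}/32)$ elements.

For a fixed encoder there are at most $2^{\mathcal N}$ architectures. Each has pseudo-dimension $O(\mathcal N^2\log\mathcal N)$ (Bartlett et al., 2019). A $[-1,1]$-valued class of pseudo-dimension $v$ has, in $L_2$ of any probability measure, a $\delta$-net of size $(C/\delta)^{Cv}$ (Haussler, 1995). So the clipped networks have an $\varepsilon/8$-net of size $\exp(C\mathcal N^3\log m)$. For $\mathcal N\le e^{c'm}$, this rules out $\mathcal A_{\mathcal N}<\varepsilon/8$.

For $\mathcal R_n$ we may assume $\sigma=0$, since the learner can simulate noise. Except with probability $ne^{-cm}$, the labels equal $\varepsilon\Theta(x_i,W(x_i))$ with $x_i=y(f_i)$. Conditioning on the inputs and the values $W(x_i)$ leaves $W$ Gaussian. It lowers the covariance by a positive operator of rank at most $n$, so the trace stays at least $1-ne^{-cm}$. By (16), every estimator has error at least $\varepsilon/4$ with probability at least $1/2$. ∎

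By (8), if $\|U^{(j)}\|\le A$ for $0\le j\le\ell+1$ in the norm $|\cdot|_t$, where $t\le p$, we may take
$$\varepsilon=cA^{-1}m^{-s(\alpha+1/t)}. \tag{17}$$

**First construction: $t=1$ and $A=C$.** This is a smooth variant of the randomly shifted partitions of Miller et al. (2013). For $z\in\{-1,1\}^m$, take independent standard normal $\zeta_z$ and put
$$p_z(x)=\frac{e^{\langle z,x\rangle}}{\sum_{z'}e^{\langle z',x\rangle}},\qquad q_z(x)=\frac{p_z(x)^2\zeta_z^{-2}}{\sum_{z'}p_{z'}(x)^2\zeta_{z'}^{-2}},\qquad \psi_z=\chi(q_z).$$
Here $\chi:[0,1]\to[0,1]$ is smooth, vanishes on $[0,3/5]$, and equals $1$ on $[3/4,1]$. The $\psi_z$ have disjoint supports. Since $\partial_iq_z=2q_z(z_i-\sum_{z'}q_{z'}z_i')$, induction bounds every partial derivative of $\psi_z$ of order $j$ by a constant $C_j$. This is the required bound in the norm $|\cdot|_1$.

The variables $\zeta_z^{-2}$ are $1/2$-stable. So $\sum_{z'\ne z}p_{z'}^2\zeta_{z'}^{-2}$ has the law of $(1-p_z)^2\zeta^{-2}$, with $\zeta$ standard normal. A ratio of independent normal variables is Cauchy, which gives
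$$\mathbb P\{q_z\ge\tfrac34\}=\tfrac2\pi\arctan\tfrac{p_z}{\sqrt3(1-p_z)}\ge\tfrac{p_z}3,\qquad \mathbb P\{q_z\ge\tfrac12\}=\tfrac2\pi\arctan\tfrac{p_z}{1-p_z}\le2p_z .$$
Thus $v^2=\sum_z\|\psi_z\|_\mu^2\le1$ has mean at least $1/3$. For $A_z=\{q_z\ge1/2\}$,
$$\sum_z\mathbb P\{x,x'\in A_z\}\le2\sum_z\sqrt{p_z(x)p_z(x')}\le2\exp\big(-\tfrac18|\tanh x-\tanh x'|_2^2\big).$$
The middle sum factors over coordinates, and each factor is at most $(1-\frac14(\tanh x_i-\tanh x_i')^2)^{1/2}$. By (9), $\mathbb E\sum_z\mu\{y\in A_z\}^2\le e^{-cm}$.

We can therefore fix the $\zeta_z$ so that $v\ge1/2$ and $\max_z\|\psi_z\|_\mu^2\le e^{-cm}$. Let $W=v^{-1}\sum_z\zeta_z'\psi_z$ with new independent standard normal $\zeta_z'$. Obtain $U$ by clipping each $\zeta_z'$ at a large constant. Since the supports are disjoint, $x$ and $W(x)$ determine $U(x)$, and all hypotheses of Lemma 3 hold. By (17), we get the lower bound $cm^{-s(\alpha+1)}$ for every $p$.

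**Second construction: $t=\bar p$ and $A=C\sqrt m$.** Since $|\cdot|_2\le|\cdot|_{\bar p}$, it suffices to work with Euclidean norms. Let $W$ be the smooth centered Gaussian field with covariance $e^{-|x-x'|^2/2}$. By (9), its covariance operator has squared Hilbert–Schmidt norm $\mathbb Ee^{-|y(f)-y(f')|^2}\le e^{-cm}$, where $f'$ is an independent copy of $f$.

Let $\mathcal Z$ be a maximal $1$-separated subset of the ball of radius $3\sqrt m$ about $0$, and put
$$\Xi_z=\max_{j\le\ell+1}\ \sup_{|x-z|\le1}\|W^{(j)}(x)\|.$$
This is the supremum of a Gaussian process indexed by boundedly many products of unit balls in $\mathbb R^m$. Its canonical metric is at most $C$ times the Euclidean one, so Dudley's inequality gives $\mathbb E\Xi_z\le C\sqrt m$. Differentiating the kernel shows that covariances between the processes for $z$ and $z'$ are at most $Ce^{-|z-z'|}$ in absolute value.

Let $B_0=\{z\in\mathcal Z:\Xi_z>K\sqrt m\}$, with $K$ a large constant. We remove these points scale by scale, using a sparsity decomposition of the kind in Durand et al. (2012). With $R_k=100^k$, define
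$$B_{k+1}=\{z\in B_k:\ R_k<|z-z'|\le10R_k\text{ for some }z'\in B_k\}.$$
These sets are eventually empty. Let $\mathcal C_k$ be a maximal subset of $B_k\setminus B_{k+1}$ with mutual distances greater than $R_k$. These distances then exceed $10R_k$.

Let $\chi$ now be a smooth radial function with values in $[0,1]$, equal to $1$ for $|x|\le2$ and to $0$ for $|x|\ge3$. Set
$$\eta(x)=\chi\Big(\frac x{\sqrt m}\Big)\prod_k\Big(1-\sum_{z\in\mathcal C_k}\chi\Big(\frac{x-z}{R_k}\Big)\Big),\qquad U=\eta W .$$
The summands at each scale have disjoint supports, so Leibniz's rule gives $\|\eta^{(j)}\|\le(C\sum_kR_k^{-1})^j\le C$ for $j\le\ell+1$. Also $\eta$ vanishes within distance $1$ of $B_0$. Every point where $\eta\ne0$ is therefore within distance $1$ of $\mathcal Z\setminus B_0$. Hence $\|U^{(j)}\|\le CK\sqrt m$ everywhere for $j\le\ell+1$.

It remains to show that $\eta=1$ at most points. Call $\{z\}$ a $0$-tree at $z\in\mathcal Z$. A $(k+1)$-tree at $z$ is a union of $k$-trees at $z$ and at some $z'\in\mathcal Z$ with $R_k<|z-z'|\le10R_k$. If $z\in B_k$, then some $k$-tree at $z$ lies in $B_0$.

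A $k$-tree lies within $R_k/9$ of its root, so the two halves of a $(k+1)$-tree are at least $R_k/2$ apart. A $k$-tree $S$ therefore has $2^k$ points, and for each $z\in S$,
$$\sum_{z'\in S}e^{-|z-z'|}\le1+\sum_i2^ie^{-R_i/2}\le C .$$
So $\sum_{z\in S}\Xi_z$ is a Gaussian supremum with variances at most $C2^k$ and mean at most $C2^k\sqrt m$. For large $K$, Gaussian concentration gives $\mathbb P\{S\subset B_0\}\le\exp(-cK^22^km)$.

A ball of radius $R$ contains at most $(1+2R)^m$ points of $\mathcal Z$. The largest number $n_k$ of $k$-trees at one root thus satisfies $n_{k+1}\le(21R_k)^mn_k^2$, whence $n_k\le\exp(C2^km)$. For $|x|\le2\sqrt m$ and $K$ large enough,
$$\mathbb P\{\eta(x)\ne1\}\le\sum_k(7R_k)^m\exp\big((C-cK^2)2^km\big)\le e^{-m}.$$
Since $\mathbb P\{|y(f)|>2\sqrt m\}\le e^{-m/2}$, we have $U=W$ at $y(f)$ except with probability $e^{-cm}$. The Cauchy–Schwarz inequality then gives $\mathbb E\|U-W\|_\mu^2\to0$. Lemma 3 and (17) yield the lower bound $cm^{-s(\alpha+1/\bar p)-1/2}$.

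The two constructions give the lower exponent $s\alpha+\min\{s,s/\bar p+1/2\}$. This is the exponent claimed in every case of Theorem 2. ∎

### 3.5 Proof for the encoder with discrete and noisy input

Take $L=2^{J'}$ and a cubature rule of degree $t\ge2L$. The difference $\widetilde E_{L,M}-E_L(f)$ depends only on the noise and on the part $f^>$ of $f$ of degree greater than $t-L$. It is therefore independent of $E_L(f)$.

We have $\operatorname{Var}f^>(\xi)\le CM^{-2\alpha}$ and $\sum_iw_iY_{k,l}(\xi_i)^2=1$ for $k\le L$. Each coordinate of the difference is thus sub-Gaussian with scale $C(M^{-\alpha}+M^{-1/2})$.

The noisy encoder consequently produces $y^\circ+h$, where $h$ is independent of $y^\circ$ and has sub-Gaussian coordinates of scale $m^CM^{-\min\{\alpha,1/2\}}$. A polynomial $Q$ of degree at most $k$ satisfies $\|\partial_hQ\|_2\le\sqrt k\,|h|_2\|Q\|_2$ in Gaussian $L_2$. For fixed $h$, Jensen's inequality and Taylor's formula give
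$$\|P(y^\circ+h)-P(y^\circ)\|_2\le\|Q(\cdot+h)-Q\|_2\le\exp(m^C|h|_2)-1 .$$
If $M$ is a sufficiently large power of $m$, the right side has root mean square at most $m^{-\kappa}$, and $\mathbb P\{|y^\circ+h|_\infty>m\}\le e^{-m}$. So (15) holds with $y^\circ+h$ in place of $y^\circ$. The network and the least squares argument of Section 3.4 apply unchanged. ∎

## 4 Conclusion

We have found the exact order of the sampling widths of smooth functionals on $L_p(\mathbb S^{d-1})$ under Matérn inputs, for all $s$ and $p$. We have also found the exact orders of network approximation and of learning from random samples when $s\le1$, $p=1$ or $p\ge2$. These orders are attained with discrete and noisy encoders.

All errors here are in mean square, so the results do not assert faster uniform approximation on Sobolev balls. Two questions remain open. For $1<p<2$ and $s>1$, the exponents in Theorem 2 differ by at most $1/2$. Also, our proofs do not cover Gaussian measures on Banach spaces that lack an expansion as in Lemma 1.

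| Notation | Description |
|---|---|
| $r$, $\alpha=r/(d-1)$ | smoothness of the input field |
| $s=\ell+\theta$ | smoothness of the functional |
| $\bar p$ | $\min\{p,2\}$ |
| $\mathcal S_n$ | optimal error from $n$ prescribed inputs |
| $\mathcal A_{\mathcal N}$ | optimal error of networks with $\mathcal N$ parameters |
| $\mathcal R_n$ | minimax error from $n$ random samples |
| $m_j$ | number of needlets at level $j$ |
| $E_L$, $\widetilde E_{L,M}$ | exact encoder, and encoder from $M$ noisy values |

Table 1: Main notation.

## References

Adcock, B., Griebel, M., and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Adcock, B., Maier, G., and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 211.

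Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20.

Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 134.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Brown, G. and Dai, F. (2005). Approximation of smooth functions on compact two-point homogeneous spaces. *J. Funct. Anal.*, 220.

Brugiapaglia, S., Franco, N. R., and Nelsen, N. H. (2026). A short tour of operator learning theory: Convergence rates, statistical limits, and open questions. arXiv:2603.00819.

Cepedello Boiso, M. (1998). On regularization in superreflexive Banach spaces by infimal convolution formulas. *Studia Math.*, 129.

Durand, B., Romashchenko, A., and Shen, A. (2012). Fixed-point tile sets and their applications. *J. Comput. System Sci.*, 78.

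Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69.

Hinrichs, A., Novak, E., Ullrich, M., and Woźniakowski, H. (2014). The curse of dimensionality for numerical integration of smooth functions II. *J. Complexity*, 30.

Keller, N., Mossel, E., and Sen, A. (2012). Geometric influences. *Ann. Probab.*, 40.

Kovachki, N. B., Lanthaler, S., and Mhaskar, H. (2024). Data complexity estimates for operator learning. arXiv:2405.15992.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 118.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

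Mhaskar, H. N. and Hahm, N. (1997). Neural networks for functional approximation and system identification. *Neural Comput.*, 9.

Miller, G. L., Peng, R., and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *Proc. SPAA*.

Narcowich, F. J., Petrushev, P., and Ward, J. D. (2006). Localized tight frames on spheres. *SIAM J. Math. Anal.*, 38.

Sloan, I. H. (1995). Polynomial interpolation and hyperinterpolation over general regions. *J. Approx. Theory*, 83.

Song, L., Fan, J., Chen, D.-R., and Zhou, D.-X. (2023a). Approximation of nonlinear functionals using deep ReLU networks. *J. Fourier Anal. Appl.*, 29.

Song, L., Liu, Y., Fan, J., and Zhou, D.-X. (2023b). Approximation of smooth functionals using deep ReLU networks. *Neural Networks*, 166.

Yang, Z., Huang, S., Feng, H., and Zhou, D.-X. (2024). Spherical analysis of learning nonlinear functionals. arXiv preprint.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.
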